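# Manipulating inspections of long-run expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert holds a theory about a sequence of outcomes from a finite set. In every period he reports the distribution of the next outcome and the conditional expectations of a fixed finite list of bounded Borel functions of the whole sequence. For the empty list, Shmaya (2008) showed that a Borel test that rejects a true theory with probability at most $\epsilon$ can be passed by an ignorant expert with probability almost $1-\epsilon$. I determine the answer for every list. A semicontinuity condition on the list defines a constant $\theta\in[0,1]$. For $\epsilon>0$, the worst-case failure probability that such tests can force on an expert who draws his theory at random has supremum $\min\{1,\epsilon/\theta\}$. The constant is $1$ if the functions are continuous, as discounted sums are, and at most $1/2$ otherwise. I also characterize the lists for which all Borel tests that accept the truth with probability one are manipulable. For the indicator of an event, the condition is that the event be both $F_\sigma$ and $G_\delta$.

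**Keywords.** Forecasting, testing experts, minimax, capacities.

**JEL classification.** C72, C73.

## 1. Introduction

Outcomes $s_0,s_1,\ldots$ are drawn from a finite set $S$, and an expert says that he knows their law. An inspector questions him in every period. She then passes or fails him on the basis of the full record of answers and outcomes. Suppose that her test rejects a true theory with probability at most $\epsilon$. How often can it reject an expert who knows nothing?

Shmaya (2008, Theorem 1) answers this question when the expert is asked only for the distribution of the next outcome. If the test is Borel and $\delta>0$, an ignorant expert can draw a theory at random so that, on every realization, he fails with probability at most $\epsilon+\delta$. The same holds for predictions over any finite horizon. Many forecasts, however, have no finite horizon. Examples are the value of a dividend stream, a long-run average, and the probability that a default ever occurs. It is known that some questions of this kind permit non-manipulable tests (Shmaya 2008, Example 1; Olszewski and Sandroni 2009).

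This paper extends Shmaya's theorem to such forecasts and shows that the extension is sharp. In each period the expert must also report the conditional expectations of bounded Borel functions $g_1,\ldots,g_d$ of the entire realization, the same in every period. He may in addition be asked about finitely many continuous functions, chosen in the light of his earlier answers. I attach a number $\theta\in[0,1]$ to $g=(g_1,\ldots,g_d)$. If $\theta>0$, he can hold his probability of failure to $\epsilon/\theta+\delta$. For $\epsilon>0$, no bound below $\min\{1,\epsilon/\theta\}$ is valid for all Borel tests. Throughout, the ignorant expert draws one theory and derives all his answers from it.

Thus the dividing line for Shmaya's theorem is continuity, and an infinite horizon is not in itself an obstacle. His bound holds unchanged when $g$ is continuous, although a single answer may then depend on the theory's predictions after every history. Any discontinuity lets the inspector at least double the bound when $\epsilon\le 1/2$. I also settle the case $\epsilon=0$, which has its own criterion. It shows that the hypothesis of Shmaya's example cannot be weakened, apart from exchanging the event with its complement.

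Section 2 states the two main results, and Section 3 relates them to earlier work. Section 4 recalls two classical theorems. Sections 5 and 6 contain the proofs. Section 7 computes $\theta$ in several cases, and Section 8 concludes.

## 2. Inspections and their manipulability

Assume $|S|\ge2$, and give $X=S^{\mathbb N}$ the product topology. A *history* is a finite sequence $h\in S^{<\mathbb N}$, of length $|h|$. The *cylinder* $[h]$ is the set of realizations that begin with $h$, and $s|_n=(s_0,\ldots,s_{n-1})$. A *prediction rule*, or theory, is a function $f:S^{<\mathbb N}\to\Delta(S)$. Running $f$ from $h$ onward produces a probability measure $\mu_f^h$ on $[h]$. For the empty history I write $\mu_f$.

Fix a bounded Borel function $g:X\to\mathbb R^d$. The case $d=0$ is allowed.

**Definition 1.** In period $n$ of an *inspection*, after the history $h=s|_n$, the inspector names a finite, possibly empty, list of continuous functions $\chi:X\to\mathbb R$. These *supplementary questions* are a prespecified but arbitrary function of the earlier reports and outcomes. The *report* of a rule $f$ consists of
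$$f(h),\qquad \int g\,d\mu_f^h,\qquad\text{and}\qquad \int\chi\,d\mu_f^h\ \text{ for each listed }\chi .$$
The *transcript* of $f$ over $s$ is the infinite sequence of reports and outcomes.

Reports lie in $\mathcal R=\Delta(S)\times\mathbb R^d\times\mathbb R^{<\mathbb N}$.

**Definition 2.** A *test* is a function $T:(\mathcal R\times S)^{\mathbb N}\to\{0,1\}$. A rule *passes over* $s$ if $T$ equals $1$ on its transcript over $s$, and otherwise it *fails*. The test is *admissible* if $T^{-1}(0)\cap\prod_n(\mathcal R_n\times S)$ is analytic for all finite sets $\mathcal R_n\subseteq\mathcal R$. An admissible test has *level* $\epsilon$ if
$$\mu_f(\{s: f\text{ fails over }s\})\le\epsilon\quad\text{for every }f.$$

Every Borel test is admissible, whether $\mathcal R$ has its usual topology or the discrete one. The transcripts of a single rule lie in a product of finite sets and depend continuously on $s$. The displayed set is therefore analytic, and hence measurable.

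**Definition 3.** Let $\xi$ be a Borel probability measure on prediction rules. It *fails with probability at most $q$ over $s$* if some Borel set of $\xi$-measure at least $1-q$ consists of rules that pass over $s$. A test is *$q$-manipulable* if some $\xi$ has this property for every $s$.

Let $\mathcal H$ be the linear span of the functions $1,g_1,\ldots,g_d$. The next definition depends only on $g$.

**Definition 4.** A *weight* is a function $W:X\to[0,1]$ with the following property: whenever $U$ is a cylinder and $H\in\mathcal H$ is nonnegative on $U$, the product $WH$ is upper semicontinuous on $U$. Put
$$\theta=\sup\Big\{\inf_{x\in X}W(x): W\text{ is a weight}\Big\}.$$

Informally, if $x'$ is close to $x$, then mass $W(x')$ at $x'$ can be topped up with nearby mass so as to look, through $g$, like mass $W(x)$ at $x$. The constant function $1$ is a weight exactly when $g$ is continuous.

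**Theorem 1.** *Let $W$ be a strictly positive weight, and let $T$ be an admissible test of level $\epsilon$.*

*(i) For every $\delta>0$ there is a $\xi$ that fails with probability at most $(\epsilon+\delta)/W(s)$ over every $s$. In particular, if $\theta>0$, then $T$ is $(\epsilon/\theta+\delta)$-manipulable for every $\delta>0$.*

*(ii) If $\epsilon=0$, then $T$ is $0$-manipulable.*

Shmaya's theorem is the case of part (i) in which $d=0$, $W\equiv1$, and there are no supplementary questions. The second theorem shows that neither part can be improved. Here $\epsilon/0=\infty$.

**Theorem 2.** *(i) If $\epsilon>0$ and $0\le q<\min\{1,\epsilon/\theta\}$, there is a Borel test of level $\epsilon$ that is not $q$-manipulable.*

*(ii) If no weight is strictly positive, there is a Borel test of level $0$ such that every $\xi$ fails with probability one over some realization.*

**Remark 1.** The expert's answers must all come from one prediction rule. This requirement strengthens Theorem 1, since he passes even if he must deposit his theory in advance. It limits Theorem 2, which says nothing about an expert whose answers fit no single theory.

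## 3. Related literature

### 3.1 Finite-horizon predictions

Foster and Vohra (1998) and Lehrer (2001) show how to manipulate calibration tests. Sandroni (2003) treats all tests that end at a fixed date, and Shmaya (2008) treats all Borel tests of one-period predictions. Section 7 of the latter paper states the extension to finite horizons, and Shmaya (2011) provides a determinacy theorem that yields it. Finite-horizon predictions are expectations of locally constant functions, so they are special supplementary questions.

Vovk (2009) proves that game-theoretic and measure-theoretic prequential probability agree on analytic sets. Together with Vovk and Shafer (2005), this essentially gives Theorem 1 for one-period predictions of binary outcomes. I claim no novelty for analytic rejection sets, or for part (ii), in that setting.

### 3.2 Infinite-horizon predictions

Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) construct non-manipulable tests that use the whole measure $\mu_f$. Their results explain why the lists in Definition 1 must be finite: the probabilities of all cylinders would reveal $\mu_f$. Shmaya (2008, Example 1) gives a non-manipulable test based on repeated predictions about an event that is not $F_\sigma$. I know of no earlier manipulability theorem for general tests of infinite-horizon expectations.

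The proof of Theorem 2 borrows two devices from Olszewski and Sandroni (2009). One is to wait until the theory assigns little mass to a shrinking set. The other is their Baire category argument.

### 3.3 Tests that reject in finite time

Olszewski and Sandroni (2008) manipulate *future-independent* tests. These reject at a finite date $n$, using $s|_n$ and the predictions of $f$ after all histories of length less than $n$. Remark 2 below shows that such a test can be passed together with any test covered by Theorem 1.

As they do, I discretize the theories and apply a minimax theorem. I reduce to rejection in finite time by the capacitability method of Maitra, Purves, and Sudderth (1992) and Vovk (2009). A similar combination of approximation and minimax appears in Shmaya (2011). The new task is to discretize infinite-horizon expectations exactly, by a compact family of theories that is closed under changes of continuation. Weights are multiplicative relatives of the semicontinuous envelopes in Kechris and Louveau (1990) and Boyle and Downarowicz (2004), although I use no result from those papers.

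## 4. Capacities and the minimax theorem

A *capacity* on a compact metrizable space is a monotone function $J$ from all its subsets to $[0,\infty)$ that is continuous along increasing sequences of sets and along decreasing sequences of compact sets.

**Choquet's Theorem** (Kechris 1995, Theorem 30.13). *If $J$ is a capacity and $A$ is analytic, then $J(A)=\sup\{J(L):L\subseteq A\text{ compact}\}$.*

**Fan's Theorem** (Fan 1953, Theorem 2). *Let $Y$ be a compact convex subset of a Hausdorff topological vector space, and let $\Lambda$ be a convex set. If $\Phi:Y\times\Lambda\to\mathbb R$ is affine in each variable and lower semicontinuous in the first, then $\min_Y\sup_\Lambda\Phi=\sup_\Lambda\min_Y\Phi$.*

Spaces of probability measures carry the weak\* topology. I write $m(\psi)$ for $\int\psi\,dm$, and use the maximum norm on Euclidean spaces.

## 5. Proof of Theorem 1

Fix a strictly positive weight $W$ and a number $\eta\in(0,1/2]$. The theorem follows from the next lemma.

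**Lemma 1.** *There are a compact metrizable space $\Theta$ and a continuous map $m\mapsto f^m$ from $\Theta$ to prediction rules with the following properties, where $\mu^m=\mu_{f^m}$.*

*(a) For every finitely supported $\lambda\in\Delta(X)$, some $m\in\Theta$ satisfies $\mu^m(\{s\})\ge(1-\eta)^2\lambda(s)W(s)$ for all $s$.*

*(b) Let $T$ be admissible of level $\epsilon$, and let $\gamma>0$. There is an open set $O\subseteq\Theta\times X$ that contains every $(m,s)$ for which $f^m$ fails over $s$, and such that $\mu^m(\{s:(m,s)\in O\})\le\epsilon+\gamma$ for every $m$.*

**Proof of Theorem 1.** Suppose that $\ell:\Theta\times X\to[0,\infty]$ is lower semicontinuous and that $\int\ell(m,s)\,\mu^m(ds)\le b$ for all $m$. I claim that some $\zeta\in\Delta(\Theta)$ satisfies
$$W(s)\int\ell(m,s)\,\zeta(dm)\le\frac{b}{(1-\eta)^2}\qquad\text{for all }s.\tag{1}$$
By (a), for each finitely supported $\lambda$ there is an $m$ with $\sum_s\lambda(s)W(s)\ell(m,s)\le b/(1-\eta)^2$. For $j\in\mathbb N$, apply Fan's Theorem to
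$$\Phi(\zeta,\lambda)=\sum_s\lambda(s)W(s)\int\min\{\ell(m,s),j\}\,\zeta(dm).$$
It follows that the set of $\zeta$ satisfying (1) with $\min\{\ell,j\}$ in place of $\ell$ is nonempty. These sets are compact and decrease with $j$. A common point satisfies (1) by monotone convergence. Let $\xi$ be the image of $\zeta$ under $m\mapsto f^m$.

For (i), choose $\eta$ so that $(\epsilon+\eta)/(1-\eta)^2\le\epsilon+\delta$. Take $\ell=1_O$, where $O$ is given by (b) with $\gamma=\eta$. The rule $f^m$ passes over $s$ whenever $\ell(m,s)=0$, so (1) gives the bound.

For (ii), take $\ell=\sum_{k\ge1}1_{O_k}$, where $O_k$ is given by (b) with $\gamma=2^{-k}$. Then $b=1$, and $f^m$ passes over $s$ whenever $\ell(m,s)<\infty$. By (1), this has $\zeta$-probability one.

In both cases the relevant set of $m$ is $\sigma$-compact, so its image is a Borel set of rules. $\square$

The rest of the section proves Lemma 1.

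### 5.1 Canceling the discontinuities

Let $M\ge1$ be a bound on $\|g\|$. The first step constructs, for each realization, a measure with a large atom at that realization. Under these measures, $g$ is approximated on average by locally constant functions, at a rate that does not depend on the realization.

**Lemma 2.** *For $k\ge1$ there are finite partitions $\mathcal P_k$ of $X$ into cylinders of length at least $k$, and functions $\phi_k:X\to\mathbb R^d$, constant on the cells of $\mathcal P_k$, bounded by $M$, and converging pointwise to $g$, with the following property. For each $x\in X$ there is $\nu_x\in\Delta(X)$ such that $\nu_x(\{x\})\ge(1-\eta)W(x)$ and*
$$\Big\|\int_A(g-\phi_k)\,d\nu_x\Big\|\le 4M2^{-k}\,\nu_x(A)\qquad\text{for all }k\text{ and }A\in\mathcal P_k.\tag{2}$$

**Proof.** Put $\hat g=(1,g)$ and $u=W\hat g$. For a cylinder $U$, let $C_U$ be the closed convex cone generated by $\hat g(U)$, and let $C_x=\bigcap_{U\ni x}C_U$. Every $z\in C_U$ satisfies $\|z\|\le Mz_0$, where $z_0$ is its first coordinate. Moreover,
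$$x_j\to x\ \text{ and }\ u(x_j)\to z\quad\Longrightarrow\quad u(x)-z\in C_x.\tag{3}$$
Indeed, otherwise there are a cylinder $U\ni x$ and a linear functional $L$, nonnegative on $C_U$, with $L(z)>L(u(x))$. Then $H=L\circ\hat g$ violates Definition 4.

Let $\eta_k=\eta2^{-k-2}$. Call a cylinder $A$ with a *center* $c\in A$ *$k$-good* if it has length at least $k$ and
$$\operatorname{dist}\big(u(c)-u(x'),\,C_A\big)<\eta_kW(c)\qquad\text{for all }x'\in A.$$
Since $u$ is bounded and $W(c)>0$, (3) shows that all sufficiently small cylinders around any point $c$ are $k$-good. Looking at first coordinates, a good cylinder satisfies
$$W(x')\le(1+\eta_k)W(c)\qquad\text{for all }x'\in A.\tag{4}$$
It also contains a finite set $D_A$ such that, for each $x'\in A$, some nonnegative measure $\beta$ on $D_A$ satisfies
$$\|u(c)-u(x')-\beta(\hat g)\|\le2\eta_kW(c).\tag{5}$$
To find $D_A$, choose a finite $\eta_kW(c)$-net in the bounded set $\{u(c)-u(x'):x'\in A\}$, and approximate each point of the net by a finite nonnegative combination of points of $\hat g(A)$.

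I now construct nested partitions $\mathcal P_k$ into $k$-good cylinders. The centers of $\mathcal P_{k+1}$ are to include the centers of $\mathcal P_k$ and all points of the sets $D_A$, $A\in\mathcal P_k$. To refine $A$, first surround these finitely many prescribed points by disjoint $(k+1)$-good cylinders inside $A$, centered at them. The remainder of $A$ is clopen. Cover it by $(k+1)$-good cylinders contained in it, take a finite subcover, and keep the maximal members. Construct $\mathcal P_1$ from $X$ in the same way, with no prescribed points.

Fix $x$. Let $A_k$ be its cell in $\mathcal P_k$, let $c_k$ be the center of $A_k$, and set $\phi_k(x)=g(c_k)$. Then $c_k\to x$. If $z$ is a cluster point of $u(c_k)$, then $z_0\ge W(x)$ by (4), while $u(x)-z\in C_x$ by (3). Hence $z=u(x)$. Thus $u(c_k)\to u(x)$, and $\phi_k(x)\to g(x)$ because $W(x)>0$.

Choose $\beta_k$ on $D_{A_k}$ satisfying (5) with $c=c_k$ and $x'=c_{k+1}$. The first coordinates in (5) telescope, so the masses of the $\beta_k$ are summable. Put
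$$\sigma_k=W(x)\delta_x+\sum_{j\ge k}\beta_j .$$
This measure is carried by $A_k$. By (4), $W(c_j)\le2W(c_k)$ for $j\ge k$. Summing (5) over $j\ge k$ therefore gives
$$\|\sigma_k(\hat g)-u(c_k)\|\le\eta2^{1-k}W(c_k).$$
In particular, $\sigma_1(X)\le1+\eta$ and $\sigma_k(X)\ge W(c_k)/2$. Also,
$$\Big\|\int(g-g(c_k))\,d\sigma_k\Big\|\le(1+M)\eta2^{1-k}W(c_k)\le4M2^{-k}\sigma_k(X).$$
The measure $\sigma_1-\sigma_k$ is carried by centers of $\mathcal P_k$, where $g=\phi_k$. Hence $\nu_x=\sigma_1/\sigma_1(X)$ satisfies (2), and $\nu_x(\{x\})\ge W(x)/(1+\eta)\ge(1-\eta)W(x)$. $\square$

### 5.2 Rounding the expectations

Let $\Omega$ be the closure of the graph of $g$ in $X\times\mathbb R^d$. It is compact. Denote its second coordinate by $\tilde g$, a continuous function. Functions and sets on $X$ are read on $\Omega$ through the first coordinate, and measures on $X$ are lifted to the graph. Fix $\rho\in\Delta(X)$ whose lift has full support in $\Omega$. It suffices to put positive mass on each point of a countable dense subset of the graph.

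**Lemma 3.** *Let $E_0\subseteq E_1\subseteq\cdots$ be finite-dimensional subspaces of $C(\Omega)$ containing $1$. There are finite sets $N_n$ of linear functionals on $E_n$, with $N_n$ depending only on $E_0,\ldots,E_n$, that have the following property. For every $\nu\in\Delta(\Omega)$ there is a probability measure*
$$m=(1-\eta)\nu+\psi\rho,\qquad \psi\in C(\Omega),\quad \eta/2\le\psi\le3\eta/2,$$
*such that $m|_{E_n}\in N_n$ for all $n$.*

**Proof.** Since $\rho$ has full support, the $L^2(\rho)$ inner product is positive definite on $C(\Omega)$. Choose successively orthonormal functions $b_0=1,b_1,b_2,\ldots$ such that each $E_n$ is spanned by an initial segment. For $i\ge1$ let $a_i=\eta2^{-i-1}/\|b_i\|_\infty$. Let $N_n$ consist of the functionals $y$ on $E_n$ with $y(1)=1$ and with $y(b_i)\in a_i\mathbb Z$ and $|y(b_i)|\le\|b_i\|_\infty$ for each $b_i\in E_n$, $i\ge1$.

Given $\nu$, choose $t_i\in[0,a_i)$ so that $(1-\eta)\nu(b_i)+t_i\in a_i\mathbb Z$, and set $\psi=\eta+\sum_{i\ge1}t_ib_i$. The series converges uniformly and has norm at most $\eta/2$, so $m$ is nonnegative. Orthonormality gives $m(1)=1$ and $m(b_i)=(1-\eta)\nu(b_i)+t_i$. $\square$

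Call $m\in\Delta(\Omega)$ *acceptable at $h$* if $m(1_{[h]})>0$ and, whenever $[h]\in\mathcal P_k$,
$$\big\|m\big(1_{[h]}(\tilde g-\phi_k)\big)\big\|\le4M2^{-k}m(1_{[h]})+\int_{[h]}\|g-\phi_k\|\,d\rho.\tag{6}$$

I next define the spaces $E_n$ by induction. Once $E_n$ is given, take $N_n$ from Lemma 3, and for $|h|=n$ put
$$E_h=1_{[h]}E_n,\qquad N_h=\{m|_{E_h}: m\in\Delta(\Omega)\text{ is acceptable at }h\text{ and }m|_{E_n}\in N_n\}.$$
The construction will ensure that $E_h\subseteq E_n$, so $N_h$ is finite.

A *position* of length $n$ is a tuple $v=(h,y_0,\ldots,y_n)$ with $|h|=n$ and $y_i\in N_{h|_i}$. Assign it reports for periods $0,\ldots,n$ as follows. With $h'=h|_i$, the report in period $i$ consists of the ratios
$$y_i(1_{[h']}\psi)\,/\,y_i(1_{[h']}).$$
Here $\psi$ runs through the indicators $1_{[h'a]}$, $a\in S$, the coordinates of $\tilde g$, and the supplementary questions named after the preceding assigned reports and outcomes.

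There are finitely many positions of length $n-1$. Only finitely many supplementary questions can therefore be named in period $n$ after such a position and one more outcome. For $n=0$ there is just the initial list. Let $E_n$ be the span of the functions $1_{[h]}\psi$ with $|h|=n$, where $\psi$ is one of these questions, a coordinate of $\tilde g$, the indicator of a cylinder of length $n+1$, or a member of $E_{n-1}$. Take $E_{-1}=\{0\}$. Then $E_n$ contains $1$, $E_{n-1}$, and each $E_h$ with $|h|=n$. This completes the induction.

Now set
$$\Theta=\{m\in\Delta(\Omega): m|_{E_h}\in N_h\text{ for every history }h\}.$$
This set is compact, and each map $m\mapsto m|_{E_h}$ is locally constant on it. Acceptability at $h$ depends only on $m|_{E_h}$, so members of $\Theta$ are acceptable at every history. Let $\mu^m$ be the marginal of $m$ on $X$, and let $f^m(h)[a]=\mu^m([ha])/\mu^m([h])$. Then $\mu_{f^m}=\mu^m$, and $m\mapsto f^m$ is continuous.

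For $k\ge|h|$, summing (6) over the cells of $\mathcal P_k$ inside $[h]$ gives
$$\Big\|m(1_{[h]}\tilde g)-\int_{[h]}\phi_k\,d\mu^m\Big\|\le4M2^{-k}+\int\|g-\phi_k\|\,d\rho .$$
By bounded convergence, $m(1_{[h]}\tilde g)=\int_{[h]}g\,d\mu^m$. Consequently, the actual reports of $f^m$ along $h$ are those assigned to the position
$$v(m,h)=\big(h,\ m|_{E_{h|_0}},\ldots,m|_{E_h}\big).$$

**Proof of Lemma 1(a).** The measure $\nu=\sum_s\lambda(s)\nu_s$ satisfies (2). Let $m$ be obtained from its lift by Lemma 3. Since $\eta/2\le\psi\le1$, and $m$ is carried by the graph of $g$, this measure is acceptable at every history. Hence $m\in\Theta$. Finally, $\mu^m(\{s\})\ge(1-\eta)\nu(\{s\})\ge(1-\eta)^2\lambda(s)W(s)$. $\square$

### 5.3 Rejecting in finite time

The *play* of $m\in\Theta$ over $s$ is
$$\pi(m,s)=\big(m|_{E_{s|_0}},\,s_0,\,m|_{E_{s|_1}},\,s_1,\ldots\big).$$
The map $\pi$ is continuous, and its range $Z$ is a compact subset of a product of finite sets. Let $P_m$ be the law of $\pi(m,s)$ when $s$ has law $\mu^m$.

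From now on I consider only positions of the form $v(m,h)$. For a position $v$ with history $h$, let $Z_v$ be the set of plays that begin with $v$, and let $\Theta_v=\{m:v(m,h)=v\}$. The sets $Z_v$ form a clopen base of $Z$, and any two are nested or disjoint. The sets $\Theta_v$ are clopen, and
$$P_m(Z_v)=1_{\Theta_v}(m)\,\mu^m([h]).\tag{7}$$

**Lemma 4.** *Let $m\in\Theta$, and let $\mathcal A$ be a set of histories none of which extends another. For each $h\in\mathcal A$ let $m_h\in\Theta_{v(m,h)}$. Then $P_{m_h}(Z_{v(m,h)})=P_m(Z_{v(m,h)})$, and there is $m'\in\Theta$ such that $P_{m'}$ agrees with $P_{m_h}$ on $Z_{v(m,h)}$ for every $h\in\mathcal A$.*

**Proof.** The measures $m_h$ and $m$ agree on $E_h$, which contains $1_{[h]}$. This gives the first assertion. It also shows that we obtain a probability measure $m'$ by using $m_h$ over $[h]$ for each $h\in\mathcal A$, and $m$ elsewhere.

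Let $h'$ be a history. If $h'$ equals or extends some $h\in\mathcal A$, then $m'$ agrees with $m_h$ on $E_{h'}$. Otherwise, take $\psi\in E_{h'}$. For each $h\in\mathcal A$, either $1_{[h]}\psi$ vanishes, or $h$ extends $h'$ and $1_{[h]}\psi\in E_h$. In both cases $m_h(1_{[h]}\psi)=m(1_{[h]}\psi)$. Summing over $h$ gives $m'(\psi)=m(\psi)$.

Thus $m'\in\Theta$. At proper prefixes $h'$ of $h\in\mathcal A$, the measures $m'$, $m$, and $m_h$ all agree on $E_{h'}$. Hence $\pi(m',s)=\pi(m_h,s)$ for $s\in[h]$, which proves the last assertion. $\square$

For analytic $A\subseteq Z$ define
$$I(A)=\sup_{m\in\Theta}P_m(A),\qquad I_v(A)=\sup_{m\in\Theta_v}P_m(A\mid Z_v).$$
For arbitrary $A$, let $J(A)$ and $J_v(A)$ be the infima of $I(O)$ and $I_v(O)$ over open sets $O\supseteq A$. Note that $J_v(A)$ depends only on $A\cap Z_v$.

**Lemma 5.** *If $A\subseteq Z$ is analytic, then $J(A)=I(A)$.*

**Proof.** Clearly $J$ is monotone and countably subadditive, $J\ge I$ on analytic sets, and $J=I$ on open sets. Also, $J$ is continuous along decreasing sequences of compact sets, because an open set containing the intersection contains some term.

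Let $L$ be compact, and choose clopen sets $O_j$ decreasing to $L$. By (7), $m\mapsto P_m(O_j)$ is continuous. The sets $\{m:P_m(O_j)\ge J(L)\}$ are therefore nonempty, compact, and decreasing. A common point shows that $I(L)\ge J(L)$. Thus $I=J$ on compact sets. By Choquet's Theorem, it remains to prove that $J$ is continuous along increasing sequences.

Let $A_k\uparrow A$, and fix $0<\alpha<\alpha'<1$. Let $G_k$ be the union of the sets $Z_v$ for which $J_v(A_k)>\alpha$. These open sets increase with $k$.

*First, $\alpha I(G_k)\le J(A_k)$.* Take an open set $O\supseteq A_k$ and $m\in\Theta$. Let $\mathcal A$ consist of the minimal histories $h$ with $J_{v(m,h)}(A_k)>\alpha$. Then $P_m(G_k)=\sum_{h\in\mathcal A}P_m(Z_{v(m,h)})$. For each $h\in\mathcal A$ choose $m_h\in\Theta_{v(m,h)}$ with $P_{m_h}(O\mid Z_{v(m,h)})>\alpha$. Lemma 4 gives $I(O)\ge P_{m'}(O)\ge\alpha P_m(G_k)$, as required.

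*Second, $D=A_k\setminus G_k$ satisfies $J(D)=0$.* For every $v$ we have $J_v(D)\le\alpha$, since either $J_v(A_k)\le\alpha$ or $Z_v$ misses $D$. Write any open set $O\supseteq D$ as a disjoint union of sets $Z_v$. In each of them choose an open set $O_v$ with $D\cap Z_v\subseteq O_v\subseteq Z_v$ and $I_v(O_v)\le\alpha'$. By (7),
$$P_m\Big(\bigcup_vO_v\Big)\le\alpha'P_m(O)\qquad\text{for every }m.$$
Hence $J(D)\le\alpha'J(D)$, and $J(D)=0$.

Since $A\subseteq\bigcup_kG_k\cup\bigcup_k(A_k\setminus G_k)$, it follows that
$$J(A)\le I\Big(\bigcup_kG_k\Big)=\sup_kI(G_k)\le\frac1\alpha\sup_kJ(A_k).$$
Let $\alpha$ tend to $1$. $\square$

**Proof of Lemma 1(b).** The transcript of $f^m$ over $s$ is a continuous function of $\pi(m,s)$ with values in a fixed product of finite sets. The set $R$ of plays whose transcripts are rejected is therefore analytic. Since $T$ has level $\epsilon$, we have $I(R)\le\epsilon$. By Lemma 5, $R$ lies in an open set $O'$ with $I(O')\le\epsilon+\gamma$. Take $O=\pi^{-1}(O')$. $\square$

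**Remark 2.** Each $f^m(h)$ is locally constant in $m$. The pairs $(m,s)$ rejected by a future-independent test therefore form an open set, which can be added to $O$ in the proof of Theorem 1. If that test has level $\epsilon'$, one $\xi$ passes both it and $T$ over every $s$, except with probability at most $(\epsilon+\epsilon'+\delta)/W(s)$. For $d=0$, this statement contains the theorems of both Olszewski and Sandroni (2008) and Shmaya (2008).

## 6. Proof of Theorem 2

The tests in this section ignore the supplementary questions. Call a test *finitary* if it rejects exactly when some finite initial segment of the transcript falls in a specified Borel set. I denote such a test by $V$, and write $V(f)$ for the set of realizations over which $f$ fails. Each $V(f)$ is open, and $\{(f,s):s\in V(f)\}$ is Borel.

For $G\in\mathcal H$, the inspector can compute $\int_{[s|_n]}G\,d\mu_f$ in period $n$. It is the reported expectation of $G$ multiplied by $\prod_{i<n}f(s|_i)[s_i]$. Suppose that $G(x)\le0$, that $U$ is a cylinder containing $x$, and that $\gamma>0$. Define the *waiting time for* $(x,U,G,\gamma)$ by
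$$\tau(f)=\min\Big\{n:[x|_n]\subseteq U\ \text{ and }\int_{[x|_n]}G\,d\mu_f\le\gamma\Big\}.$$
It is finite for every $f$, because the integrals converge to $G(x)\mu_f(\{x\})\le0$. Hence $\xi(\tau\le n)\to1$ for every $\xi$. Whether $\tau(f)\le n$ can be read from the reports along $x|_n$.

Fix a nonempty closed set $F\subseteq X$ and a number $p$. I need two cases: either $p=1$, or $F=X$ and $p=i/|S|^r$ for integers $0<i<|S|^r$. A *trap in $U$* is a finitary test $V$ such that $V(f)\subseteq U$ for all $f$ and
$$\sup_{s\in F}\ \xi(\{f:s\in V(f)\})\ge p\qquad\text{for every }\xi.$$
For $x\in F$, let $K(x)$ be the supremum of the numbers $k>0$ with the following property:

> $(*)$ For every cylinder $U\ni x$, every $H\in\mathcal H$ that is nonnegative on $U$ with $H(x)=1$, and every $\gamma>0$, there is a trap $V$ in $U$ such that
> $$k\,\mu_f(V(f))\le p\int_UH\,d\mu_f+\gamma\qquad\text{for all }f.$$

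If $(*)$ holds for $k$, it holds for every smaller positive number. Two lemmas show that either $K$ is large somewhere, which yields a powerful test, or $K$ can be rescaled to a weight.

**Lemma 6.** *$K\ge1$ on $F$.*

**Lemma 7.** *Suppose that $K\le K_0<\infty$ on $F\cap U_0$, where $U_0$ is a cylinder. Then the function $W$ that equals $K/K_0$ on $F\cap U_0$ and $0$ elsewhere is a weight.*

**Proof of Lemma 6.** Given $U,H,\gamma$, let $\tau$ be the waiting time for $(x,U,1-H,\gamma)$, and put $U(f)=[x|_{\tau(f)}]$. Then
$$\mu_f(U(f))\le\int_UH\,d\mu_f+\gamma.$$
If $p=1$, take $V(f)=U(f)$. This is a trap because it always contains $x$.

Now let $F=X$ and $p=i/|S|^r$. Consider the following lottery over $r$ consecutive periods. In each period, rank the outcomes $0,\ldots,|S|-1$ by increasing predicted probability, breaking ties in a fixed order. Read the ranks of the realized outcomes as the base-$|S|$ digits of an integer, with the most significant digit first. The rule *loses* if this integer is less than $i$.

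Every rule loses on exactly $i$ of the $|S|^r$ continuations. Under its own predictions it loses with probability at most $p$. To see this, write $p=(j+p')/|S|$ with $j$ an integer and $0\le p'<1$. The $j$ lowest ranks have total probability at most $j/|S|$. By induction on $r$, the probability of losing is at most
$$(1-p')\Pr(\text{first rank}<j)+p'\Pr(\text{first rank}\le j)\le\frac{j+p'}{|S|}=p.$$

Let $V(f)$ consist of those $s\in U(f)\setminus\{x\}$ for which $f$ loses the lottery in the $r$ periods after the first disagreement between $s$ and $x$. Then $\mu_f(V(f))\le p\,\mu_f(U(f))$. Given $\xi$ and $n$, consider realizations that first depart from $x$ in period $n$. Averaging over the next $r$ outcomes shows that one of them lies in $V(f)$ with probability at least $p\,\xi(\tau\le n)$. Thus $V$ is a trap, and $(*)$ holds with $k=1$. $\square$

**Proof of Lemma 7.** Suppose that $H\in\mathcal H$ is nonnegative on a cylinder $U$, but $WH$ is not upper semicontinuous at some $x\in U$. Since $F\cap U_0$ is closed, it contains $x$, and there are points $x_j\to x$ in $F\cap U_0\cap U$ and a number $c$ with
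$$K(x_j)H(x_j)>c>K(x)H(x)\ge0\qquad(j\ge1).$$
Choose $k>K(x)$ with $kH(x)\le c$. I show that $k$ has property $(*)$ at $x$, which is a contradiction.

Passing to a subsequence, assume that $x_j$ first departs from $x$ in period $n_j$, that the $n_j$ strictly increase, and that $U_j=[x_j|_{n_j+1}]\subseteq U$. The cylinders $U_j$ are disjoint.

Let $U',H',\gamma$ be data for $(*)$ at $x$, and put $\gamma'=c\gamma/(k+1)$. Apply $(*)$ at $x_j$ to the number $c/H(x_j)<K(x_j)$ and the function $H/H(x_j)$. This gives traps $V_j$ in $U_j$ with
$$c\,\mu_f(V_j(f))\le p\int_{U_j}H\,d\mu_f+2^{-j}\gamma'.$$
The function $kH-cH'$ is nonpositive at $x$. Let $\tau$ be the waiting time for $(x,U\cap U',kH-cH',\gamma')$, and define
$$V(f)=\bigcup\{V_j(f):n_j\ge\tau(f)\}.$$
This test is finitary, and $V(f)\subseteq[x|_{\tau(f)}]\subseteq U'$. It is a trap, because
$$\xi(s\in V(f))\ge\xi(s\in V_j(f))-\xi(\tau>n_j)$$
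and the last term tends to zero with $j$. Finally, since $H$ and $H'$ are nonnegative on $U$ and $U'$ respectively,
$$kc\,\mu_f(V(f))\le pk\int_{[x|_{\tau(f)}]}H\,d\mu_f+k\gamma'\le pc\int_{U'}H'\,d\mu_f+(k+1)\gamma'.$$
Dividing by $c$ gives $(*)$. $\square$

**Proof of Theorem 2(i).** Take $F=X$, and choose $p=i/|S|^r$ with $q<p<\min\{1,\epsilon/\theta\}$. If $K$ is bounded, Lemmas 6 and 7 give a weight that is at least $1/\sup K$ everywhere, so $\sup K\ge1/\theta$. Whether or not $K$ is bounded, we therefore have $\sup K>p/\epsilon$.

Choose $x$ and $k$ with $p/\epsilon<k<K(x)$. Apply $(*)$ with $U=X$, $H=1$, and $\gamma=k\epsilon-p$. The resulting trap has level $\epsilon$. It is not $q$-manipulable, because $p>q$. $\square$

**Proof of Theorem 2(ii).** If $W_1,W_2,\ldots$ are weights, so is $\sum_j2^{-j}W_j$, since uniform limits preserve upper semicontinuity. Let $G$ be the union of all cylinders on which some weight is strictly positive. There are only countably many cylinders, so a single weight $W_0$ is strictly positive on $G$. By hypothesis, $F=X\setminus G$ is nonempty. Use this $F$ and $p=1$.

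If a cylinder $U$ meets $F$, then $K$ is unbounded on $F\cap U$. Otherwise Lemmas 6 and 7 would give a weight $W$ such that $(W+W_0)/2$ is strictly positive on $U$, contrary to the definition of $F$.

Enumerate the cylinders meeting $F$ as $U_1,U_2,\ldots$. By $(*)$ with $H=1$, for all $i,j\ge1$ there is a trap $V_{ij}$ in $U_i$ with $\mu_f(V_{ij}(f))\le2^{-i-j}$ for every $f$. Put $V_j(f)=\bigcup_iV_{ij}(f)$. Let $T$ reject when $s\in V_j(f)$ for infinitely many $j$. This test is Borel, and it has level $0$ by the Borel–Cantelli lemma.

Given $\xi$, let
$$O_j=\{s:\xi(s\in V_j(f))>1-1/j\}.$$
This set is open by Fatou's lemma. It meets every $F\cap U_i$, because $V_{ij}$ is a trap in $U_i$. Baire's theorem gives a point $s\in F\cap\bigcap_jO_j$. The probability that $\xi$ fails over $s$ is at least $\limsup_j\xi(s\in V_j(f))=1$. $\square$

## 7. Continuous variables and predictions about an event

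**Proposition 1.** *If $g$ is continuous, then $\theta=1$. Otherwise $\theta\le1/2$.*

**Proof.** In the first case $W\equiv1$ is a weight. Suppose that $g_i$ is discontinuous at $x$. Let $G=\pm(g_i-g_i(x))$, and let $c$ and $-b$ be the upper and lower limits of $G$ at $x$, so that $b,c\ge0$. Choose the sign so that $c\ge b$. Then $c>0$. For $\gamma>0$, the function $H=G+b+\gamma$ is nonnegative near $x$. Every weight therefore satisfies
$$(\inf W)(c+b+\gamma)\le W(x)H(x)\le b+\gamma.$$
Letting $\gamma\to0$ gives $\inf W\le b/(b+c)\le1/2$. $\square$

Together with the two theorems, this gives the exact range of Shmaya's bound.

**Corollary 1.** *The function $g$ is continuous if and only if, for all $\epsilon\ge0$ and $\delta>0$, every Borel test of level $\epsilon$ is $(\epsilon+\delta)$-manipulable.*

**Example 1.** Let $S=\{0,1\}$. The discounted sum $\sum_n\beta^ns_n$, with $0<\beta<1$, is continuous, and so are its powers. Asking for its conditional mean and variance in every period does not raise the ignorant expert's bound.

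By contrast, the long-run average $g(s)=\limsup_n\frac1n\sum_{i<n}s_i$ has no strictly positive weight. By Baire's theorem, such a weight would be bounded away from zero on some cylinder. The sets $\{g=0\}$ and $\{g=1\}$ are both dense, so $Wg$ could not be upper semicontinuous there. Theorem 2(ii) thus gives a non-manipulable test of level $0$. $\Diamond$

**Example 2.** Let $S=\{0,1\}$ and $0\le t\le1/2$. Put $g(s)=t$ at $s^*=(0,0,\ldots)$. Elsewhere let $g(s)$ be the outcome that follows the first $1$. Then $\theta=t$.

Indeed, upper semicontinuity of $Wg$ at $s^*$ forces $\inf W\le t$. Conversely, let $W(s^*)=1$ and $W=t$ elsewhere. Both $g$ and $W$ are locally constant away from $s^*$. If $H\in\mathcal H$ is nonnegative near $s^*$, its values $H_0$ and $H_1$ on $\{g=0\}$ and $\{g=1\}$ are nonnegative, and
$$H(s^*)=(1-t)H_0+tH_1\ge t\max\{H_0,H_1\}.$$
So $W$ is a weight. All values allowed by Proposition 1 therefore occur. $\Diamond$

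**Corollary 2.** *Let $g=1_B$ for a Borel set $B\subseteq X$.*

*(i) If $B$ is clopen, every admissible test of level $\epsilon$ is $(\epsilon+\delta)$-manipulable for every $\delta>0$.*

*(ii) If $B$ is not clopen, then for all $\epsilon>0$ and $0\le q<1$ some Borel test of level $\epsilon$ is not $q$-manipulable.*

*(iii) If $B$ is both $F_\sigma$ and $G_\delta$, every admissible test of level $0$ is $0$-manipulable. Otherwise some Borel test of level $0$ is not $q$-manipulable for any $q<1$.*

**Proof.** A member of $\mathcal H$ that is nonnegative on a cylinder agrees there with a nonnegative combination of $1_B$ and $1_{X\setminus B}$. Hence $W$ is a weight exactly when $W1_B$ and $W1_{X\setminus B}$ are upper semicontinuous.

If $\inf W>0$, then both $B$ and its complement are closed. So $\theta=0$ unless $B$ is clopen, in which case $\theta=1$. If $W$ is strictly positive, then $B=\bigcup_j\{W1_B\ge1/j\}$ is $F_\sigma$, and so is its complement. Conversely, suppose that closed sets $F_1,F_2,\ldots$ cover $X$ and that each lies in $B$ or in its complement. Then $\sum_j2^{-j}1_{F_j}$ is a strictly positive weight. Now apply Theorems 1 and 2. $\square$

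For instance, take the event that a default ever occurs. Predictions about it, together with one-period predictions, are of no help to an inspector who must accept the truth with probability one. If she may reject the truth with any positive probability, they let her make an ignorant expert's worst-case chance of passing as small as she likes.

## 8. Conclusions

For a fixed finite list of bounded Borel variables, weights determine how far a Borel inspection can be manipulated by a randomly drawn theory. At a positive level $\epsilon$, the sharp bound on the probability of failure is $\min\{1,\epsilon/\theta\}$. At level zero, every such test is manipulable exactly when a strictly positive weight exists. Finitely many further questions per period about continuous variables change neither conclusion, however distant the outcomes on which they depend.

The manipulating strategy is obtained from a minimax theorem, and the proof supplies no algorithm for it. The characterization also does not cover infinite lists, or lists of discontinuous variables that change from period to period.
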